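\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\title{A Single-Recursion Convergence Proof for the\\ Quadruply Stochastic Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
QS$^3$ORAO is a kernel method for semi-supervised ordinal regression AUC optimization that draws new random features at every step. Its iterates can leave the reproducing kernel Hilbert space (RKHS). For this reason, the existing proof of its $O(1/t)$ rate introduces a second sequence of functions, bounds two errors and solves a nonlinear recursion. In this paper, we measure the error in the norm given by the inverse of the kernel matrix plus a diagonal matrix. In this norm the usual induction for stochastic gradient descent applies to the iterates themselves. We recover the convergence theorem under the same assumptions, with the same step sizes and with a constant that is never larger. The only cases left out are some initial iterations under large step sizes, where we show that the published bound is false in general.
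\end{abstract}

\section{Introduction}

Ordinal regression with few labels and many unlabeled instances can be posed as the minimization of a regularized pairwise risk over an RKHS $\cH$. \citet{shi2020} proposed the algorithm QS$^3$ORAO for this problem. Let $\lambda$ be the regularization parameter, $f^*$ the minimizer and $f_t$ the iterates. Their Theorem~1 states that, for step sizes $\eta_t=\theta/t$ with $\theta\lambda\in(1,2)\cup\mathbb{Z}_+$, every training point $x$ satisfies
\begin{equation}\label{eq:target}
\E\,|f_{t+1}(x)-f^*(x)|^2\le\frac{2C^2+2\kappa Q_1^2}{t}.
\end{equation}
The constants, recalled in Section~\ref{sec:analysis}, do not involve the number of training points.

The obstacle to a direct proof is that random features need not belong to $\cH$, so $\|f_t-f^*\|_\cH$ may be undefined. Following \citet{dai2014}, Shi et al.\ introduce an auxiliary sequence $h_t\in\cH$. They expand $f_t$ and $h_t$ in past gradients, estimate the coefficients, and bound both $f_t-h_t$ and $\|h_t\|_\cH$. They then compare three different gradients to obtain a recursion for $\E\|h_t-f^*\|_\cH^2$. This recursion contains a square root of the unknown and is solved by a separate lemma of Dai et al.

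We avoid all of these steps by changing the norm. Let $K$ be the kernel matrix. For a suitable positive diagonal matrix $W$, we use
\[
\|g\|^2=g^\top(K+W^{-1})^{-1}g .
\]
The diagonal term is large enough to give the stochastic gradient a second moment bounded independently of the sample size. It is small enough to preserve three quarters of the contraction due to the regularizer, and to let the norm control the value at $x$. What remains is one linear recursion. Table~\ref{tab:proofs} compares the two arguments.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs.}\label{tab:proofs}
\begin{tabular}{lcccc}
\toprule
Proof & Auxiliary sequence & Errors tracked & Recursion & Imported lemma\\
\midrule
\citet{shi2020} & Yes & Two & Nonlinear & Yes\\
This paper & No & One & Linear & No\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.}
\begin{enumerate}
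\item We give a short, self-contained proof of \eqref{eq:target} for $t\ge\lfloor\theta\lambda\rfloor$. It holds at every input $x$, and its bound is smaller by a factor of at least $\theta\lambda$.
\item We correct the range of $t$. The published theorem puts no condition on $t$, and a counterexample shows that one is needed. We establish \eqref{eq:target} for all $t\ge1$ outside the window $1<t<\theta\lambda-1$, which is empty unless $\theta\lambda\ge4$. The counterexample lies in this window, and the published proof is invalid throughout it.
\end{enumerate}

\section{Related Works}

\subsection{Doubly Stochastic Gradients}
The closest earlier work is that of \citet{dai2014}, who introduced doubly stochastic gradients (DSG) and the analysis through $h_t$. The same analysis is used by \citet{li2016}, by \citet{shi2019} for binary AUC optimization, and by \citet{shi2020}. Every proof of a bound of the form \eqref{eq:target} that we know follows it. \citet{lin2017} analyze DSG for least squares regression through integral operators. They do not assume bounded gradients, but their results concern the excess risk and rely on the update being affine.

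\subsection{Regularized Norms and Stochastic Approximation}
The tools that we combine are known. Our norm is that of a sum of two kernels, and inequality \eqref{eq:split} below is one half of the formula of \citet{aronszajn1950} for such norms. \citet{bach2017} and \citet{avron2017} measure random features by a regularized inverse kernel in order to study approximation by a fixed sample of features. The convexity step in Lemma~\ref{lem:drift} is the standard estimate for a gradient taken at a shifted point, as in \citet{devolder2014}. The final induction is the classical one for strongly convex problems \citep{nemirovski2009,rakhlin2012}. What is new, as far as we know, is the choice of a norm in which this induction applies directly to DSG iterates. All of these steps are proved below.

\section{Preliminaries}

This section recalls the setting of \citet{shi2020} in compact notation.

\subsection{Semi-Supervised Ordinal Regression AUC Optimization}
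The finite training set consists of labeled sets $\mathcal D_1,\dots,\mathcal D_k$ and an unlabeled set $\mathcal D_u$. At iteration $t$, for each $j=1,\dots,k-1$, three points are drawn uniformly and independently: $x_p^j$ from $\mathcal D_{j+1}\cup\dots\cup\mathcal D_k$, $x_n^j$ from $\mathcal D_1\cup\dots\cup\mathcal D_j$, and $x_u^j$ from $\mathcal D_u$. Given trade-off parameters $\gamma^j\in[0,1]$, we record the draw as a measure on pairs,
\[
\mu_t=\frac1{k-1}\sum_{j=1}^{k-1}\Big(\gamma^j\delta_{(x_p^j,x_n^j)}+(1-\gamma^j)\big(\delta_{(x_p^j,x_u^j)}+\delta_{(x_u^j,x_n^j)}\big)\Big),
\qquad \mu=\E\mu_t .
\]
Both measures have total mass $m=\frac1{k-1}\sum_j(2-\gamma^j)$. Up to an additive constant, the objective is
\begin{equation}\label{eq:objective}
\mathcal L(f)=\frac\lambda2\|f\|_\cH^2+R(f),\qquad
R(f)=\sum_{z,z'}\mu(z,z')\,l\big(f(z),f(z')\big),
\end{equation}
where $\lambda>0$. Shi et al.\ take $l(u,v)=(1-u+v)^2$. We allow any differentiable convex $l:\R^2\to\R$, and write $l_1',l_2'$ for its partial derivatives.

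\subsection{Random Features}
Let $K(\cdot,\cdot)$ be the kernel of $\cH$. Iteration $t$ also draws a feature map $\phi_{\omega_t}$, independently of $\mu_t$, such that
\[
K_t(z,z')=\phi_{\omega_t}(z)^\top\phi_{\omega_t}(z')\quad\text{satisfies}\quad \E K_t(z,z')=K(z,z').
\]
Random Fourier features \citep{rahimi2008} are the standard example. Draws at different iterations are independent.

\section{Quadruply Stochastic Gradient Method}

Fix the input $x$ at which the error is to be measured. Let $S$ be the finite set consisting of $x$ and all points that occur in a pair of positive $\mu$-measure. Only values on $S$ matter. We therefore identify functions with vectors in $\R^S$, and $K,K_t$ with their positive semidefinite Gram matrices on $S$. The symbol $\nabla$ denotes the ordinary gradient on $\R^S$.

Let $R_t$ be defined like $R$, with $\mu_t$ in place of $\mu$. The quadruply stochastic gradient $\zeta_t$ and the update rule of QS$^3$ORAO are
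\begin{equation}\label{eq:update}
\zeta_t=K_t\nabla R_t(f_t),\qquad f_{t+1}=f_t-\eta_t(\zeta_t+\lambda f_t),\qquad f_1=0 .
\end{equation}
Independence of the draws, and the first-order condition at a minimizer $f^*$ of \eqref{eq:objective}, give respectively
\begin{equation}\label{eq:mean}
\E[\zeta_t\mid f_t]=K\nabla R(f_t),\qquad \lambda f^*=-K\nabla R(f^*).
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

We work under the five assumptions of \citet{shi2020}.

\begin{assumption}[Minimizer]\label{as:first}
The objective \eqref{eq:objective} has a minimizer $f^*\in\cH$.
\end{assumption}
\begin{assumption}[Lipschitz derivatives]\label{as:lip}
$l_1'(u,v)$ is $L_1$-Lipschitz in $u$ and $l_2'(u,v)$ is $L_2$-Lipschitz in $v$, with $L_1,L_2>0$.
\end{assumption}
\begin{assumption}[Bounded derivatives]\label{as:der}
$|l_1'|\le M_1$ and $|l_2'|\le M_2$.
\end{assumption}
\begin{assumption}[Bounded kernel]
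$K(z,z')\le\kappa$ for all $z,z'$, with $\kappa>0$.
\end{assumption}
\begin{assumption}[Bounded features]\label{as:last}
$|K_t(z,z')|\le\phi$ for all $z,z'$.
\end{assumption}

Put $M=m(M_1+M_2)$ and $L=m(L_1+L_2)$. The constants in \eqref{eq:target} are $C=(\kappa+\phi)M\theta$ and
\[
Q_1=\max\left\{\|f^*\|_\cH,\ \frac{Q_0+\sqrt{Q_0^2+(2\theta\lambda-1)(1+\theta\lambda)^2\theta^2\kappa M^2}}{2\theta\lambda-1}\right\},
\qquad Q_0=\sqrt{2\kappa}\,LC\theta .
\]

We now define the norm. Give each point $z\in S$ the weight $\nu(z)=\sum_{z'}\big(L_1\mu(z,z')+L_2\mu(z',z)\big)$. These weights sum to $L$. Let $W$ be the diagonal matrix with the positive entries
\[
W_{zz}=\frac{4\nu(z)}{\lambda}+\frac{\mathbf 1\{z=x\}}{\kappa},
\qquad\text{so that}\qquad \operatorname{tr}W=\frac{4L}\lambda+\frac1\kappa .
\]
Set
\[
A=K+W^{-1},\qquad \langle g,g'\rangle=g^\top A^{-1}g',\qquad \|g\|^2=\langle g,g\rangle .
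\]
The value $g(x)$ is the inner product of $g$ with column $x$ of $A$, whose squared norm is $A_{xx}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:eval}
g(x)^2\le A_{xx}\|g\|^2\le2\kappa\|g\|^2 .
\end{equation}

The next two lemmas are the usual two hypotheses of stochastic approximation, stated in this norm. Proofs are in the Appendix.

\begin{lemma}[Bounded noise]\label{lem:noise}
For $0\le c\le\lambda$ and $t\ge1$,
\[
\E\|\zeta_t+cf^*\|^2\le\sigma^2:=M^2\Big(\kappa+\phi+\frac{4\kappa\phi L}{\lambda}\Big).
\]
\end{lemma}

\begin{lemma}[Mean direction]\label{lem:drift}
For every $f\in\R^S$,
\[
\big\langle f-f^*,\,K\nabla R(f)+\lambda f^*\big\rangle\ge-\frac\lambda4\|f-f^*\|^2 .
\]
\end{lemma}

Expanding $\|f_{t+1}-f^*\|^2$ and applying the two lemmas gives the convergence theorem.

\begin{theorem}[Convergence in expectation]\label{thm:main}
Suppose Assumptions \ref{as:first}--\ref{as:last} hold, and let $\eta_t=\theta/t$ with $\theta\lambda\in(1,2)\cup\{1,2,\dots\}$. For every input $x$ and every $t\ge\lfloor\theta\lambda\rfloor$,
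\[
\E\,|f_{t+1}(x)-f^*(x)|^2\le\frac{4\kappa\theta\sigma^2}{\lambda t}\le\frac1{\theta\lambda}\cdot\frac{2C^2+2\kappa Q_1^2}{t}.
\]
In particular, \eqref{eq:target} holds for these $x$ and $t$.
\end{theorem}

\begin{remark}\label{rem:local}
The squared loss does not satisfy Assumption~\ref{as:der} on all of $\R^2$, so for that loss the assumption must be read as an almost sure bound along the iterates. The theorem covers this reading too. The proof uses the bound only at $f_t$ and $f^*$, on pairs in the support of $\mu$, and the bound at $f^*$ is automatic. Indeed, the theorem applied with larger $M_1,M_2$ gives $f_t\to f^*$ in probability on $S$, and the original bounds pass to the limit because $l_1',l_2'$ are continuous.
\end{remark}

It remains to consider $t<\theta\lambda$ when $\theta\lambda$ is an integer. At these iterations the factor $1-\eta_t\lambda$ is negative, and the iterates can oscillate with growing amplitude.

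\begin{proposition}[Initial iterations]\label{prop:early}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions \ref{as:first}--\ref{as:last}, if $\theta\lambda\ge2$ is an integer, then \eqref{eq:target} also holds at $t=1$ and $t=\theta\lambda-1$.
\item[(ii)] For every large $n$, there is an instance satisfying these assumptions, with $\theta\lambda=2n$, for which \eqref{eq:target} fails at a training point at $t=n$. This holds under either reading of Assumption~\ref{as:der}.
\end{enumerate}
\end{proposition}

\begin{remark}
Lemma~3 of \citet{shi2020} asserts that each $\zeta_i$ enters $f_{t+1}$ with a coefficient of size at most $\theta/t$. For an integer $\theta\lambda>t$, the coefficient of $\zeta_1$ has size $\frac\theta t\binom{\theta\lambda-2}{t-1}$. That lemma therefore fails whenever $1<t<\theta\lambda-1$, which is exactly the window left out by Theorem~\ref{thm:main} and Proposition~\ref{prop:early}(i).
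\end{remark}

\section{Conclusion}
Adding a diagonal matrix to the kernel matrix gives a norm in which QS$^3$ORAO is an ordinary stochastic approximation scheme, and its $O(1/t)$ rate follows from one linear recursion. The ordinal and semi-supervised structure enters only through the facts that $\mu_t$ has mean $\mu$ and mass $m$. The proof therefore applies unchanged to mini-batches and to other convex pairwise risks on a finite training set.

\appendix
\section{Detailed Proof of Convergence Rate}

\subsection{Proof of Lemma \ref{lem:noise}}
By \eqref{eq:mean}, $g:=\zeta_t+cf^*=K\beta+\zeta_t$ with $\beta=-(c/\lambda)\nabla R(f^*)$. Put $\alpha=A^{-1}g$. Then $\|g\|^2=2\alpha^\top g-\alpha^\top A\alpha$, and completing two squares gives
\begin{equation}\label{eq:split}
\|g\|^2=(2\alpha^\top K\beta-\alpha^\top K\alpha)+(2\alpha^\top\zeta_t-\alpha^\top W^{-1}\alpha)\le\beta^\top K\beta+\zeta_t^\top W\zeta_t .
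\end{equation}
By Assumption~\ref{as:der}, both $\beta$ and $\nabla R_t(f_t)$ have $\ell^1$ norm at most $M$. Positive semidefiniteness gives $|K(z,z')|\le\kappa$ and $K_t(z,z')^2\le\phi K_t(z,z)$. Hence $\beta^\top K\beta\le\kappa M^2$ and
\begin{equation}\label{eq:zeta}
\E\,\zeta_t(z)^2\le\phi M^2\,\E K_t(z,z)\le\kappa\phi M^2 .
\end{equation}
Therefore $\E\|g\|^2\le\kappa M^2+\kappa\phi M^2\operatorname{tr}W=\sigma^2$. \qed

\subsection{Proof of Lemma \ref{lem:drift}}
Convexity, followed by Assumption~\ref{as:lip} in each variable separately, gives
\begin{align*}
l(u+p,v+q)&\le\tfrac12l(u+2p,v)+\tfrac12l(u,v+2q)\\
&\le l(u,v)+p\,l_1'(u,v)+q\,l_2'(u,v)+L_1p^2+L_2q^2 .
\end{align*}
Let $g=f-f^*$, $\alpha=A^{-1}g$ and $d=W^{-1}\alpha$, so that $K\alpha=g-d$. Summing the last inequality against $\mu$ gives the first line below. The other two are convexity of $R$:
\begin{align*}
R(f-d)-R(f)&\le-\nabla R(f)^\top d+\textstyle\sum_z\nu(z)d(z)^2,\\
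R(f)-R(f^*)&\le\nabla R(f)^\top g,\\
R(f^*)-R(f-d)&\le-\nabla R(f^*)^\top(g-d).
\end{align*}
Adding them, we obtain
\[
0\le\big(\nabla R(f)-\nabla R(f^*)\big)^\top K\alpha+\textstyle\sum_z\nu(z)d(z)^2 .
\]
By \eqref{eq:mean}, the first term equals $\langle g,K\nabla R(f)+\lambda f^*\rangle$. The second is at most
$\frac\lambda4d^\top Wd=\frac\lambda4\alpha^\top W^{-1}\alpha\le\frac\lambda4\alpha^\top A\alpha=\frac\lambda4\|g\|^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Write $a=\theta\lambda\ge1$, $B=2\theta\sigma^2/\lambda$ and $e_t=\E\|f_t-f^*\|^2$. By \eqref{eq:update},
\[
f_{t+1}-f^*=\Big(1-\frac at\Big)(f_t-f^*)-\frac\theta t(\zeta_t+\lambda f^*).
\]
For $t\ge a$, expand the squared norm. Bound the cross term by \eqref{eq:mean} and Lemma~\ref{lem:drift}, and the last term by Lemma~\ref{lem:noise}. This gives
\begin{equation}\label{eq:rec}
e_{t+1}\le\Big(1-\frac at\Big)^2e_t+\frac a{2t}\Big(1-\frac at\Big)e_t+\frac{\theta^2\sigma^2}{t^2}
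=\Big(1-\frac a{2t}\Big)\Big(1-\frac at\Big)e_t+\frac a{2t}\cdot\frac Bt .
\end{equation}

We show by induction that $e_{t+1}\le B/t$ for $t\ge\lfloor a\rfloor$. If $a$ is an integer, the first case is \eqref{eq:rec} at $t=a$. If $1<a<2$, it follows from $f_2-f^*=-\theta(\zeta_1+f^*/\theta)$ and Lemma~\ref{lem:noise}, which give $e_2\le\theta^2\sigma^2=aB/2\le B$. For $t>\lfloor a\rfloor$, the hypothesis $e_t\le B/(t-1)$ gives $(1-a/t)e_t\le B/t$, and then \eqref{eq:rec} gives $e_{t+1}\le B/t$. By \eqref{eq:eval}, this proves the first inequality of the theorem.

The second inequality only compares constants. Let $r=\kappa L/\lambda$. Since $(Q_0+\sqrt{Q_0^2+y})^2\ge4Q_0^2+y$ for $y\ge0$,
\[
\kappa Q_1^2\ge\frac{4\kappa Q_0^2}{(2a-1)^2}+\frac{(1+a)^2}{2a-1}\kappa^2\theta^2M^2\ge2r^2C^2+2\kappa^2\theta^2M^2 ,
\]
where we used $2a-1\le2a$ and $(1+a)^2\ge4a$. Finally, $2+4r^2\ge1+4r$ and $C^2\ge4\kappa\phi\theta^2M^2$, so
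\begin{equation}\label{eq:compare}
2C^2+2\kappa Q_1^2\ge4\kappa\theta^2M^2\big((1+4r)\phi+\kappa\big)=4\kappa\theta^2\sigma^2 .
\end{equation}
Dividing by $at$ gives the second inequality. \qed

\section{Detailed Proof for the Initial Iterations}

This section is not used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition \ref{prop:early}(i)}
For $t\in\{1,\theta\lambda-1\}$, unrolling \eqref{eq:update} shows that $\zeta_i$ enters $f_{t+1}$ with a coefficient of size
\[
\frac\theta i\prod_{j=i+1}^t\frac{t+1-j}{j}=\frac\theta t\binom{t-1}{i-1}^{-1}.
\]
The sum $s=\sum_{i=1}^t\binom{t-1}{i-1}^{-1}$ is at most $\min\{t,3\}$, because its end terms equal $1$ and the others are at most $1/(t-1)$. Thus $s^2+1\le4t$. By \eqref{eq:mean}, $|f^*(x)|\le\kappa M/\lambda\le\kappa M\theta/t$. The triangle inequality in $L^2$, \eqref{eq:zeta} and Cauchy--Schwarz give
\[
\E\,|f_{t+1}(x)-f^*(x)|^2\le\frac{\theta^2M^2}{t^2}\big(s\sqrt{\kappa\phi}+\kappa\big)^2\le\frac{(s^2+1)\kappa\theta^2\sigma^2}{t^2}\le\frac{4\kappa\theta^2\sigma^2}{t}.
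\]
Now apply \eqref{eq:compare}. \qed

\subsection{Proof of Proposition \ref{prop:early}(ii)}
On $\R$, take $K(z,z')=\cos(z-z')$ with the Fourier features $(\cos\omega z,\sin\omega z)$, $\omega=\pm1$. Then $K_t=K$ and $\kappa=\phi=1$. Take the squared loss, $k=2$, $\gamma^1=1$, $\lambda=1$ and $\theta=2n$. Let $s=2^{-n}$ and $\varepsilon=\arcsin(s/2)$. The training set has one positive point $\varepsilon$, one negative point $-\varepsilon$ and one unlabeled point $x=\pi/2$.

Since $K(\varepsilon,\cdot)-K(-\varepsilon,\cdot)=s\sin(\cdot)$, the iterates are the deterministic functions $f_t=c_t\sin$, where
\[
c_1=0,\qquad c_{t+1}=c_t-\frac{2n}t\big((1+2s^2)c_t-2s\big).
\]
The minimizer is $f^*=c^*\sin$ with $c^*=2s/(1+2s^2)\in[s,2s]$. Hence
\[
c_{t+1}-c^*=-c^*P_t,\qquad P_t=\prod_{i=1}^t\Big(1-\frac bi\Big),\qquad b=2n(1+2s^2)\in[2n,2n+1].
\]
For $t\le2n$ we have $\binom{2n-1}t\le|P_t|\le\binom{2n}t$, and all later factors lie in $[0,1]$. So $|P_t|\le4^n$ for every $t$, and the residual $1-f_t(\varepsilon)+f_t(-\varepsilon)=1-sc_t$ has size at most $1+2s^24^n=3$. The assumptions therefore hold, in the sense of Remark~\ref{rem:local}, with $M_1=M_2=6$ and $L_1=L_2=2$.

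To make Assumption~\ref{as:der} hold on all of $\R^2$, use instead $l(u,v)=\psi(1-u+v)$, where $\psi(y)=y^2$ for $|y|\le3$ and $\psi(y)=6|y|-9$ otherwise. This loss is convex and gives the same constants, iterates and minimizer.

In both cases $\|f^*\|_\cH=c^*\le1$, $C=O(n)$ and $Q_1=O(n^{3/2})$. The right side of \eqref{eq:target} at $t=n$ is thus $O(n^2)$. However,
\[
|f_{n+1}(x)-f^*(x)|=c^*|P_n|\ge2^{-n}\binom{2n-1}{n}\ge\frac{2^n}{4n},
\]
so \eqref{eq:target} fails for all large $n$. \qed

\end{document}
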